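\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[hmargin=1.2in,vmargin=1.2in]{geometry}
\usepackage{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=magenta]{hyperref}

\newcommand{\indep}{\perp \!\!\! \perp}
\newcommand{\bi}{\mathbf i}
\newcommand{\bj}{\mathbf j}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{Matched Pairs Can Slow the Minimax Rate in Experiments with Attrition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether matched pairs or larger strata give better protection against attrition when the analyst may use any estimator of the average treatment effect. We assume that bounded outcomes are missing at random given $p \ge 5$ covariates on the unit cube, that the covariate density, response probabilities and outcome regressions are Lipschitz, and that the first two are bounded away from zero. In this model the design changes the minimax rate. The best rate available to any design is $n^{-4/(p+4)}$. It is attained by every design that treats a random half of each stratum and has at least six units per stratum, however the strata are formed. Under greedy pair matching on all covariates the minimax rate is exactly $n^{-3/(p+2)}$, which is polynomially slower. Pairing to minimize total distance is also polynomially suboptimal. Strata of four attain the best rate when $p \le 9$ and always improve on greedy pairs, but can be suboptimal when $p \ge 37$. Pairs regain the best rate if they are matched on at most $p/2+1$ of the covariates.
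\end{abstract}

\section{Introduction}

In this paper we ask whether the choice between matched pairs and larger strata affects how accurately the average treatment effect can be estimated when some outcomes are lost to attrition. The advice given to experimenters points both ways. \cite{king} argue that matching on a variable protects against attrition related to that variable \citep[see also][]{bruhn}. \cite{donner}, \cite{glennerster} and \cite{mckenzie} favor larger strata when attrition is a risk, and the last two propose strata of four or more. \cite{bhlt} examine these claims by computing the probability limits of the difference-in-means and fixed effects estimators. Under either design, neither estimator generally recovers the average treatment effect when attrition depends on the covariates, and they find no compelling case for larger strata.

Those results concern particular estimators. If outcomes are missing at random given the covariates, the average treatment effect is identified under both designs, and an analyst can replace a poor estimator after the experiment. The design cannot be replaced. We therefore compare designs by the smallest worst-case error that any estimator can achieve under each. We use the conditional independence and Lipschitz assumptions of \cite{bhlt}, together with bounded outcomes, overlap, and a positive Lipschitz density for $p \ge 5$ covariates.

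We first show that two standard ways of forming pairs lose information. The best rate available to any design is $n^{-4/(p+4)}$. Under greedy matching on all covariates, the minimax rate is exactly $n^{-3/(p+2)}$. Under the matching that minimizes total distance, it is also slower than $n^{-4/(p+4)}$ by a power of $n$. The reason is that attrition bias is a covariance, within a treatment arm, between the response probability and the mean outcome. Its fine-scale part can be learned only from nearly identical units in the \emph{same} arm. Matching finds those units and sends them to opposite arms.

Next, we show that slightly larger strata remove the loss. Every design that treats a random half of each stratum, with at least six units per stratum, attains the best rate. Four units per stratum suffice when $p \le 9$ and always improve on greedy pairs. Six is the smallest even size that works for all $p \ge 5$ and all ways of forming the strata. Pairs also attain the best rate if they are matched on at most $p/2+1$ of the covariates. Thus matching on more of the variables that drive attrition can give strictly less protection against it.

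Our paper is related to two literatures. The first studies finely stratified experiments. Without attrition, matched pairs have strong optimality properties \citep{bai2022,blst}, and the design does not change the efficiency bound \citep{armstrong}. \cite{cytrynbaum} shows that pairs approach this bound slowly when there are many covariates, but that in fixed dimension they do so at the minimax rate over Lipschitz outcome models. Estimators in that setting converge at rate $n^{-1/2}$. With attrition, \cite{fukumoto} compares dropping and retaining incomplete pairs. \cite{hess} combine complete and incomplete pairs efficiently under independent attrition, and describe the comparison with larger strata as open.

The second literature studies nonlinear functionals of i.i.d.\ data. The rate $n^{-4/(p+4)}$ for a mean with outcomes missing at random is due to \cite{robins2009,robins2017}. Our lower bounds use the mixture method of \cite{birge} and \cite{robins2009}. Our estimators use a third-order expansion at several resolutions, as in \cite{kp} and \cite{robins2017}. The value of unusually close observations is also familiar from variance estimation \citep{shen,aronow}. What is new here, to our knowledge, is that the rate depends on the randomization design. Establishing this requires counting the close units that a matching algorithm leaves in one arm, and constructing estimators that tolerate arbitrary dependence of the strata on the covariates.

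Section \ref{sec:setup} defines the model and the criterion. Section \ref{sec:results} states the results, and Section \ref{sec:recs} discusses their implications for practice. All proofs are in the appendix.

\section{Setup and Notation}\label{sec:setup}

For unit $i$ and $d \in \{0,1\}$, let $Y_i(d)$ be the potential outcome under treatment $d$, and let $R_i(d) \in \{0,1\}$ indicate that this outcome would be observed. Let $X_i$ be a vector of $p$ baseline covariates. The vectors $W_i = (Y_i(1),Y_i(0),R_i(1),R_i(0),X_i)$, $1 \le i \le n$, are i.i.d.\ with distribution $Q$, and $n$ is even. Given the treatment $D_i$, we observe $X_i$, $D_i$, $R_i = R_i(D_i)$ and $Y_i = R_iY_i(D_i)$. We wish to estimate
\[ \theta = E[Y_i(1) - Y_i(0)]~. \]
Write $r_d(x) = E[R_i(d) | X_i = x]$ and $m_d(x) = E[R_i(d)Y_i(d) | X_i = x]$. Fix $\epsilon \in (0,1/2)$ and $\Lambda > 0$, and let $\mathbf Q$ be the set of distributions that satisfy the following assumption.

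\begin{assumption}\label{as:Q}
\hfill
\begin{enumerate}[(a)]
\item $(Y_i(1),Y_i(0)) \indep (R_i(1),R_i(0)) \mid X_i$.
\item $X_i$ has a density $f$ on $[0,1]^p$ with $\epsilon \le f \le 1/\epsilon$.
\item $|Y_i(d)| \le 1$ and $r_d \ge \epsilon$ for $d \in \{0,1\}$.
\item $f$, $r_0$, $r_1$, $m_0$ and $m_1$ are Lipschitz with constant $\Lambda$.
\end{enumerate}
\end{assumption}

Part (a) and the Lipschitz conditions on $r_d$ and $m_d$ are those considered by \cite{bhlt}. Treatment is allowed to affect attrition. Under Assumption \ref{as:Q},
\[ \theta = \psi_1 - \psi_0~, \qquad \psi_d = \int f\, m_d / r_d~. \]

A \emph{design} determines $(D_1,\dots,D_n)$ from $X^{(n)} = (X_1,\dots,X_n)$ and a randomization device $U$ that is independent of the $W_i$. Under \emph{simple randomization}, the $D_i$ are independent fair coin flips. A \emph{stratified design} first partitions the units into strata of even size, using $X^{(n)}$ and possibly independent randomization. It then treats a uniformly chosen half of each stratum, independently across strata. A \emph{matched-pair design} is a stratified design whose strata have two units.

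The minimax risk of a design is
\[ \mathcal R_n = \inf_{\hat\theta_n} \sup_{Q \in \mathbf Q} E|\hat\theta_n - \theta|~. \]
The infimum is over all, possibly randomized, functions of $U$ and the observed data. In particular, an estimator may use the strata, the incomplete pairs and the covariates of the attritors.

Throughout, $p$ is fixed and $n \to \infty$. We write $a_n \lesssim b_n$ if $a_n \le Cb_n$ for all large $n$, with $C$ independent of $n$ and $Q$, and $a_n \asymp b_n$ if also $b_n \lesssim a_n$. The Euclidean norm is $|\cdot|$.

\section{Main Results}\label{sec:results}

\subsection{Minimax Rates for Matched-Pair Designs}\label{sec:pairs}

We begin with a lower bound that applies to any design. To motivate it, consider a cube $c$ of side $h$ and let $\mu_1 = m_1/r_1$. Under Assumption \ref{as:Q},
\[ E[Y_i(1) | R_i(1) = 1, X_i \in c] - E[Y_i(1) | X_i \in c] = \frac{\cov[r_1(X_i),\mu_1(X_i) | X_i \in c]}{E[r_1(X_i) | X_i \in c]}~. \]
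This bias can be of order $h^2$. If the direction in which $r_1$ fluctuates varies unpredictably between cubes, a cube with one treated unit says nothing about the size of the fluctuation. At least two are needed, and $S$ such pairs measure the bias with error of order $S^{-1/2}$.

Formally, when $1/h$ is an integer, divide $[0,1]^p$ into cubes of side $h$. Let $T_c$ be the number of treated units in cube $c$, and define
\[ S_j(h) = \sum_c \binom{T_c}{j}~. \]

\begin{theorem}\label{thm:lower}
Let $p \ge 5$ and $j \in \{2,3\}$, and let $h = h_n \le n^{-1/p}$ with $1/h$ an integer. Suppose the design satisfies $S_j(h) = O_P(h^{-2j})$ when $X_i$ is uniform on $[0,1]^p$. Then for every $\eta > 0$ there is a $c_0 > 0$ such that
\[ \liminf_{n\to\infty}\ \inf_{\hat\theta_n}\ \sup_{Q \in \mathbf Q} P\{|\hat\theta_n - \theta| \ge c_0h^j\} \ge \frac12 - \eta~. \]
In particular, $\mathcal R_n \gtrsim h^j$.
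\end{theorem}

With uniform covariates, every design has $E[S_2(h)] \le n^2h^p$. Taking $h \asymp n^{-2/(p+4)}$ shows that, for $p \ge 5$,
\begin{equation}\label{eq:best}
\mathcal R_n \gtrsim n^{-4/(p+4)} \quad \text{for every design.}
\end{equation}
This is the bound of \cite{robins2009}, extended to dependent assignments. Theorem \ref{thm:lower} gives a larger bound for designs that separate close units. We consider two such designs, both based on a distance of the following kind.

\begin{assumption}\label{as:norm}
The norm $\|\cdot\|$ on $\mathbb R^p$ comes from an inner product, which may depend on $X^{(n)}$. For a constant $\kappa \ge 1$, it satisfies $|x|/\kappa \le \|x\| \le \kappa|x|$ for all $x$.
\end{assumption}

Our results also cover the sample Mahalanobis distance.\footnote{By Assumption \ref{as:Q}(b) and Hoeffding's inequality, it satisfies Assumption \ref{as:norm} outside an event of exponentially small probability. This event can be ignored because all counts and statistics in the proofs are bounded by a power of $n$.} \emph{Greedy matching} repeatedly pairs the two closest units that are still unpaired. \emph{Minimum-distance matching} chooses the pairs to minimize the sum of within-pair distances, as in \cite{greevy}.

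\begin{theorem}\label{thm:pairs}
Let $p \ge 5$, and consider a matched-pair design based on a norm that satisfies Assumption \ref{as:norm}.
\begin{enumerate}[(a)]
\item Under greedy matching, $\mathcal R_n \asymp n^{-3/(p+2)}$.
\item Under minimum-distance matching, $\mathcal R_n \gtrsim n^{-(10p-2)/(p(3p+7))}$.
\end{enumerate}
\end{theorem}

Both rates are slower than the one in \eqref{eq:best}, because
\[ \frac{4}{p+4} - \frac{3}{p+2} = \frac{p-4}{(p+2)(p+4)}~, \qquad \frac{4}{p+4} - \frac{10p-2}{p(3p+7)} = \frac{2(p-1)(p-4)}{p(p+4)(3p+7)}~. \]
Greedy matching pairs two very close units unless a third unit is also very close, which reduces $S_2(h)$ from order $n^2h^p$ to at most order $n^3h^{2p}$. Minimum-distance matching pairs them unless they and their partners lie nearly on a line.

\begin{remark}
The lower bounds use only uniform covariates and binary outcomes, so they hold even if $f$ is known. They also apply to inference. If a confidence interval has coverage at least $1-\alpha > 1/2$ uniformly over $\mathbf Q$, then applying Theorem \ref{thm:lower} to its midpoint gives the same lower bounds for its worst-case expected length.
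\end{remark}

\begin{remark}
The proof of part (b) uses only that re-pairing the members of two pairs cannot reduce the total distance. It therefore covers local search algorithms as well. It does not cover minimization of the sum of \emph{squared} distances, and we do not claim that the exponent in part (b) is sharp.
\end{remark}

\subsection{Minimax Rates for Stratified Designs}\label{sec:strata}

In a stratum of four, any two units can share an arm. In a stratum of six, any three can. The next theorem shows what these properties deliver. Parts (a) and (b) place no restriction on how the strata depend on the covariates.

\begin{theorem}\label{thm:strata}
Let $p \ge 5$.
\begin{enumerate}[(a)]
\item Under simple randomization, and under any stratified design with at least six units in every stratum, $\mathcal R_n \asymp n^{-4/(p+4)}$.
\item Under any stratified design with at least four units in every stratum,
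\[ \mathcal R_n \lesssim n^{-4/(p+4)} + n^{-3(p+7)/((p+3)(p+4))}~. \]
In particular, $\mathcal R_n \asymp n^{-4/(p+4)}$ if $p \le 9$.
\item Under any stratified design, including a matched-pair design, whose strata depend on the covariates only through a fixed set of $p' \le p/2+1$ coordinates, $\mathcal R_n \asymp n^{-4/(p+4)}$.
\item If $p \ge 37$ and $n$ is a multiple of four, there is a stratified design with strata of four units for which $\mathcal R_n \gtrsim n^{-15/(4p+6)}$. This rate is polynomially slower than $n^{-4/(p+4)}$.
\end{enumerate}
\end{theorem}

The estimator behind parts (a)--(c) expands $\psi_d$ to third order around a coarse pilot estimate. It estimates the quadratic and cubic terms from nearby pairs and triples of units. Each group is weighted by the inverse of the probability that its members receive the required treatment, in the manner of \cite{ht}. Comparing exponents in Theorems \ref{thm:pairs} and \ref{thm:strata} gives the following corollary.

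\begin{corollary}\label{cor:compare}
Let $p \ge 5$. The minimax risk of each design in Theorem \ref{thm:pairs} exceeds that of every design in Theorem \ref{thm:strata}(a) or (c) by at least a positive power of $n$. The same holds relative to every design in Theorem \ref{thm:strata}(b), for all $p \ge 5$ in the case of greedy matching and for $5 \le p \le 18$ in the case of minimum-distance matching.
\end{corollary}

As an illustration, \cite{groh} match on 13 variables. With $p = 13$ in our model, the exponent of the minimax rate is $4/17 \approx 0.235$ for strata of six and at least $15/68 \approx 0.221$ for strata of four. It is at most $64/299 \approx 0.214$ for minimum-distance pairs and exactly $0.2$ for greedy pairs. Greedy pairs then need of order $n^{20/17}$ units to reach the worst-case accuracy that strata of six reach with $n$.

\begin{remark}\label{rem:low}
Some restriction on $p$ is necessary. When $p \le 3$, our estimator has risk $O(n^{-1/2})$ under every stratified design; see the end of Appendix \ref{app:strata}. We make no claim for $p = 4$. We also leave open whether all designs with strata of four attain the best rate when $10 \le p \le 36$.
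\end{remark}

\section{Recommendations for Empirical Practice}\label{sec:recs}

Our results support the advice to avoid pairs when attrition is expected to depend on many covariates in an unknown way, possibly differently in the two arms. The usual reason for this advice is that pair fixed effects discard incomplete pairs. That loss can be avoided by changing the estimator, whereas the loss in Theorem \ref{thm:pairs} cannot. An experimenter who wants to stratify on all covariates can secure the best rate with groups of six, or with groups of four when there are five to nine covariates. One who prefers pairs can secure it by matching on about half of the covariates and using all of them in the analysis.

These are worst-case comparisons of rates. The gaps between the exponents are modest, we have not compared constants, and our estimators are built to establish rates rather than tuned for small samples. Pairs may well be preferable in a given experiment, particularly if attrition is believed to be independent of treatment and outcomes.

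\begin{thebibliography}{99}

\bibitem[Armstrong(2022)]{armstrong} Armstrong, T.~B. (2022): ``Asymptotic Efficiency Bounds for a Class of Experimental Designs,'' arXiv:2205.02726.

\bibitem[Aronow and Lopatto(2026)]{aronow} Aronow, P.~M. and P.~Lopatto (2026): ``Nearly-Minimax Variance Estimation under Rough Random Design,'' arXiv:2607.13170.

\bibitem[Bai(2022)]{bai2022} Bai, Y. (2022): ``Optimality of Matched-Pair Designs in Randomized Controlled Trials,'' \emph{American Economic Review}, 112, 3911--3940.

\bibitem[Bai et~al.(2024)]{bhlt} Bai, Y., M.~H. Hsieh, J.~Liu, and M.~Tabord-Meehan (2024): ``Revisiting the Analysis of Matched-Pair and Stratified Experiments in the Presence of Attrition,'' \emph{Journal of Applied Econometrics}, 39, 256--268. arXiv:2209.11840.

\bibitem[Bai et~al.(2023)]{blst} Bai, Y., J.~Liu, A.~M. Shaikh, and M.~Tabord-Meehan (2023): ``On the Efficiency of Finely Stratified Experiments,'' arXiv:2307.15181.

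\bibitem[Birg\'e and Massart(1995)]{birge} Birg\'e, L. and P.~Massart (1995): ``Estimation of Integral Functionals of a Density,'' \emph{Annals of Statistics}, 23, 11--29.

\bibitem[Boucheron et~al.(2013)]{blm} Boucheron, S., G.~Lugosi, and P.~Massart (2013): \emph{Concentration Inequalities}, Oxford University Press.

\bibitem[Bruhn and McKenzie(2009)]{bruhn} Bruhn, M. and D.~McKenzie (2009): ``In Pursuit of Balance: Randomization in Practice in Development Field Experiments,'' \emph{American Economic Journal: Applied Economics}, 1, 200--232.

\bibitem[Cytrynbaum(2026)]{cytrynbaum} Cytrynbaum, M. (2026): ``The Limits of Experimental Design: Covariate Balance Beyond Low Dimension,'' arXiv:2608.18057.

\bibitem[Donner and Klar(2000)]{donner} Donner, A. and N.~Klar (2000): \emph{Design and Analysis of Cluster Randomization Trials in Health Research}, Arnold.

\bibitem[Fukumoto(2022)]{fukumoto} Fukumoto, K. (2022): ``Nonignorable Attrition in Pairwise Randomized Experiments,'' \emph{Political Analysis}, 30, 132--141.

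\bibitem[Glennerster and Takavarasha(2013)]{glennerster} Glennerster, R. and K.~Takavarasha (2013): \emph{Running Randomized Evaluations: A Practical Guide}, Princeton University Press.

\bibitem[Greevy et~al.(2004)]{greevy} Greevy, R., B.~Lu, J.~H. Silber, and P.~Rosenbaum (2004): ``Optimal Multivariate Matching before Randomization,'' \emph{Biostatistics}, 5, 263--275.

\bibitem[Groh and McKenzie(2016)]{groh} Groh, M. and D.~McKenzie (2016): ``Macroinsurance for Microenterprises: A Randomized Experiment in Post-Revolution Egypt,'' \emph{Journal of Development Economics}, 118, 13--25.

\bibitem[He{\ss} and Schmidt(2026)]{hess} He{\ss}, S. and P.~W. Schmidt (2026): ``Don't Drop the Singletons: Efficient Inference for Pairwise Experiments with Independent Attrition,'' arXiv:2608.18973.

\bibitem[Holroyd et~al.(2020)]{hjw} Holroyd, A.~E., S.~Janson, and J.~W\"astlund (2020): ``Minimal Matchings of Point Processes,'' arXiv:2012.07129.

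\bibitem[Horvitz and Thompson(1952)]{ht} Horvitz, D.~G. and D.~J. Thompson (1952): ``A Generalization of Sampling without Replacement from a Finite Universe,'' \emph{Journal of the American Statistical Association}, 47, 663--685.

\bibitem[Hougardy and Schroeder(2014)]{hougardy} Hougardy, S. and R.~T. Schroeder (2014): ``Edge Elimination in TSP Instances,'' in \emph{Graph-Theoretic Concepts in Computer Science}, Springer.

\bibitem[Kerkyacharian and Picard(1996)]{kp} Kerkyacharian, G. and D.~Picard (1996): ``Estimating Nonquadratic Functionals of a Density Using Haar Wavelets,'' \emph{Annals of Statistics}, 24, 485--507.

\bibitem[King et~al.(2007)]{king} King, G., E.~Gakidou, N.~Ravishankar, et~al. (2007): ``A `Politically Robust' Experimental Design for Public Policy Evaluation, with Application to the Mexican Universal Health Insurance Program,'' \emph{Journal of Policy Analysis and Management}, 26, 479--506.

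\bibitem[McKenzie(2022)]{mckenzie} McKenzie, D. (2022): ``Why I Am Now More Cautious about Using or Recommending Matched Pair Randomization and Like Matched Quadruplets Instead,'' \emph{Development Impact} blog, World Bank.

\bibitem[Robins et~al.(2017)]{robins2017} Robins, J.~M., L.~Li, R.~Mukherjee, E.~Tchetgen Tchetgen, and A.~van der Vaart (2017): ``Minimax Estimation of a Functional on a Structured High-Dimensional Model,'' \emph{Annals of Statistics}, 45, 1951--1987.

\bibitem[Robins et~al.(2009)]{robins2009} Robins, J.~M., E.~Tchetgen Tchetgen, L.~Li, and A.~van der Vaart (2009): ``Semiparametric Minimax Rates,'' \emph{Electronic Journal of Statistics}, 3, 1305--1321.

\bibitem[Shen et~al.(2020)]{shen} Shen, Y., C.~Gao, D.~Witten, and F.~Han (2020): ``Optimal Estimation of Variance in Nonparametric Regression with Random Design,'' \emph{Annals of Statistics}, 48, 3589--3618.

\end{thebibliography}

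\appendix
\section{Appendix}

Throughout, $n$ is large, and $C$ and $c_1$ denote positive constants that may change from line to line.

\subsection{Proof of Theorem \ref{thm:lower}}

Let $\phi(x)$ be the distance from $x \in [0,1]^p$ to the boundary of the unit cube, so that $0 \le \phi \le 1/2$. Fix $0 < \delta \le \min\{\Lambda,1\}$. For $\lambda = (\lambda_c)$ with entries in $[-1,1]$, define
\[ \xi(x) = \delta h\lambda_c\,\phi((x - x_c)/h) \quad \text{for } x \text{ in the cube } c = x_c + [0,h]^p~. \]
The function $\xi$ vanishes on the boundaries of the cubes, is $\delta$-Lipschitz, and satisfies $|\xi| \le \delta h/2$.

Under $Q_\lambda$, let $X_i$ be uniform and $Y_i(0) = 0$. Given $X_i$, let $R_i(0)$, $R_i(1)$ and $Y_i(1)$ be independent Bernoulli variables with means $1/2$, $1/2 + \xi(X_i)$ and $1/(2+4\xi(X_i))$. Then $m_1 = 1/4$, $Q_\lambda \in \mathbf Q$, and
\begin{equation}\label{eq:series}
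\theta(Q_\lambda) = \int \frac{1}{2+4\xi} = \frac12\sum_{k \ge 0}\int(-2\xi)^k~.
\end{equation}

Under prior $b \in \{0,1\}$, the $\lambda_c$ are i.i.d.\ with distribution $F_b$. If $j = 2$, let $F_0$ be the point mass at zero and let $F_1$ be uniform on $\{-1,1\}$. If $j = 3$, let $F_0$ put mass $1/3$ on $1$ and $2/3$ on $-1/2$, and let $F_1$ be its reflection about zero. In both cases the moments $\alpha_{b,k} = \int\lambda^k dF_b$ agree for $k < j$ and differ for $k = j$. By \eqref{eq:series}, the two prior means of $\theta$ differ by at least $4c_0h^j$, where $c_0 > 0$ depends on $\delta$. Under either prior, $\theta$ is a sum of $h^{-p}$ independent terms, each within $Ch^{p+1}$ of a constant. Its prior variance is therefore $O(h^{p+2})$, which is $o(h^{2j})$ because $p \ge 5$.

We next compare the two mixture distributions of the data. Condition on $(X^{(n)},U)$, which determines the assignments and whose distribution does not depend on $\lambda$. The distribution of the control observations does not depend on $\lambda$ either. For a treated unit, $(R_i,Y_i)$ equals $(0,0)$, $(1,0)$ and $(1,1)$ with probabilities $1/2 - \xi(X_i)$, $1/4 + \xi(X_i)$ and $1/4$. Its likelihood ratio relative to $\lambda = 0$ is thus $1 + \lambda_c\zeta_i$, where $|\zeta_i| \le 2\delta h$. When $\lambda = 0$, the $\zeta_i$ are independent with mean zero. Write $E_0$ for the expectation in that case.

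Both mixtures are products over cubes. The factor for cube $c$ has likelihood ratio
\[ \mathcal L_{b,c} = \int\prod_{i: X_i \in c,\, D_i = 1}(1+\lambda\zeta_i)\,dF_b(\lambda) = \sum_A \alpha_{b,|A|}\prod_{i \in A}\zeta_i~, \]
where $A$ ranges over sets of treated units in $c$. Since $nh^p \le 1$,
\[ P\{\max_c T_c > 1/h\} \le h^{-p}/(1/h)! \to 0~. \]
Outside this event, $\mathcal L_{b,c} \ge (1-2h)^{1/h} \ge c_1$. The products over different sets $A$ are orthogonal, so
\[ E_0[(\mathcal L_{1,c} - \mathcal L_{0,c})^2] \le 4\sum_{k \ge j}\binom{T_c}{k}(2\delta h)^{2k} \le 4\binom{T_c}{j}(2\delta h)^{2j}(1+4h^2)^{T_c}~. \]
The squared Hellinger distance between the factors for $c$ is therefore at most $C\binom{T_c}{j}(\delta h)^{2j}$, with $C$ independent of $\delta$. Squared Hellinger distance is subadditive over products, so the conditional total variation distance is at most $C\delta^j(h^{2j}S_j(h))^{1/2}$. Since $h^{2j}S_j(h) = O_P(1)$, we can choose $\delta$ so that the unconditional total variation distance is at most $\eta + o(1)$.

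Given $\hat\theta_n$, consider the test that selects the prior whose mean of $\theta$ is closer to $\hat\theta_n$. Its two error probabilities sum to at least $1 - \eta - o(1)$. An error requires either that $|\hat\theta_n - \theta| \ge c_0h^j$ or that $\theta$ is at least $c_0h^j$ from its prior mean. The latter event has probability $o(1)$ by Chebyshev's inequality, and the result follows. \qed

\subsection{Proof of the Lower Bounds in Theorem \ref{thm:pairs}}

Let the covariates be uniform and $h \le \ell = n^{-1/p}$. We identify units with their covariate values. Partners are never both treated, so $S_2(h) \le B(h)$, where $B(h)$ counts the sets of two units that share a cube of side $h$ and are not partners.

\emph{Greedy matching.} Consider two units counted by $B(h)$. When the first of them was paired, the other was available. The partner of the first is therefore a third unit within Euclidean distance $\kappa^2\sqrt p\,h$ of it. Hence $E[B(h)] \lesssim n^3h^{2p}$. This is $O(h^{-4})$ for $h \asymp n^{-3/(2p+4)}$, and Theorem \ref{thm:lower} gives $\mathcal R_n \gtrsim n^{-3/(p+2)}$.

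\emph{Minimum-distance matching.} By Lemma \ref{lem:count} below, $E[B(h)] \lesssim h^{-4}$ for $h \asymp n^{-(5p-1)/(p(3p+7))}$. This choice is $o(\ell)$ because $p \ge 5$, and Theorem \ref{thm:lower} gives part (b). \qed

\begin{lemma}\label{lem:count}
Under minimum-distance matching with uniform covariates and Assumption \ref{as:norm}, $E[B(h)] \lesssim n(h/\ell)^{(3p-1)/2}$ for $h \le \ell$.
\end{lemma}

Local exchanges are a standard tool for excluding long edges \citep[see, for example,][]{hougardy,hjw}. We need a version that remains valid after conditioning on the presence of two very close units.

\begin{proof}
\emph{Step 1: units near the midpoint of a long pair have close partners.} Let $a$ and $u$ be partners, with $l = \|a-u\|$ and midpoint $o$. Let $x$ be a unit with $\|x - o\| \le w \le l/8$, let $y$ be its partner, and put $r = \|x-y\|$. We claim that $r \le 4w^2/l$.

The parallelogram law gives, for every point $z$,
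\begin{equation}\label{eq:par}
(\|z-a\| + \|z-u\|)^2 \le l^2 + 4\|z-o\|^2~.
\end{equation}
Hence $e = \|x-a\| + \|x-u\| - l$ satisfies $0 \le e \le 2w^2/l$. Neither way of re-pairing the four units reduces the total distance, so
\[ l + r \le \|x-a\| + \|y-u\| \quad \text{and} \quad l + r \le \|x-u\| + \|y-a\|~. \]
Adding these gives $\|y-a\| + \|y-u\| \ge l + 2r - e$. By \eqref{eq:par} with $z = y$, we have $(l+2r-e)^2 \le l^2 + 4(r+w)^2$. Expanding,
\[ 4r(l - e - 2w) \le 4w^2 + 2le \le 8w^2~. \]
The claim follows because $l - e - 2w \ge l/2$.

\emph{Step 2: long pairs are unlikely.} Condition on the positions of four units, including $a$ and $u$, and let $\beta = |a-u|/\ell$. We claim that $a$ and $u$ are partners with conditional probability at most $C\exp(-c_1\beta^{p/2})$. We may assume that $\beta$ exceeds a large constant.

Let $w_0 = \sqrt\beta\,\ell/(3\kappa^2)$. If $a$ and $u$ are partners, Step 1 with $w = \kappa w_0$ shows that every unit within Euclidean distance $w_0$ of $o$ has another unit at Euclidean distance less than $\ell$. The intersection of this ball with $[0,1]^p$ contains a cube of side $w_0/\sqrt p \le 1/8$. That cube contains $K \ge c_1\beta^{p/2}$ disjoint cubes of side $3\ell$ that avoid the four fixed units. Call one of these \emph{good} if it contains exactly one unit, and that unit lies in its central subcube of side $\ell$. If any of them is good, $a$ and $u$ are not partners.

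Reveal the contents of the $K$ cubes one at a time. As long as at most $n/2$ units have been found, there remain $n' \in [n/4,n]$ units, which are i.i.d.\ uniform on a set of volume $v \in [1/2,1]$. The next cube is then good with probability
\[ \frac{n'}{nv}\Big(1 - \frac{3^p}{nv}\Big)^{n'-1} \ge c_1~. \]
The $K$ cubes have total volume at most $8^{-p}$, so they contain more than $n/2$ units with probability at most $e^{-c_1n}$. Since $K \le n$, the probability that none is good is at most $2e^{-c_1K}$, which proves the claim.

\emph{Step 3: counting.} Let $a$ and $b$ be counted by $B(h)$, with partners $u$ and $v$ respectively. Label them so that $|b-v| \le |a-u|$. Put $y = a-u$ and $z = v-a$, so that $|z| \le |y| + \sqrt p\,h$. Minimality gives $\|a-u\| + \|b-v\| \le \|a-b\| + \|u-v\|$, and hence
\[ \|y\| + \|z\| - \|y+z\| \le 2\|a-b\| \le Ch~. \]
Multiplying by $\|y\| + \|z\| + \|y+z\|$ gives $\|y\|\|z\| - \langle y,z\rangle \le Ch(\|y\| + \|z\|)$. If $|y| \ge h$, then $\|z\| \le C\|y\|$, and the squared distance from $z$ to the line spanned by $y$ is
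\[ \frac{(\|y\|\|z\| - \langle y,z\rangle)(\|y\|\|z\| + \langle y,z\rangle)}{\|y\|^2} \le Ch\|y\|~. \]
If $|y| < h$, then $|z| \le Ch$. In either case, with $\varrho = \max\{|y|,\ell\}$, the unit $v$ lies in a Euclidean cylinder of length $C\varrho$ and radius $C\sqrt{h\varrho}$ that is determined by $a$ and $u$. Summing over ordered sets of four units and using Step 2,
\[ E[B(h)] \lesssim n^4h^p\int_{\mathbb R^p} h^{(p-1)/2}\varrho^{(p+1)/2}\exp\big(-c_1(|y|/\ell)^{p/2}\big)\,dy \lesssim n^4h^{(3p-1)/2}\ell^{(3p+1)/2}~. \]
The result follows from $n^3 = \ell^{-3p}$.
\end{proof}

\subsection{Auxiliary Results for the Upper Bounds}\label{app:aux}

The results of this subsection hold for every $p$, under simple randomization or any stratified design. We estimate $\psi = \psi_1$. The estimator of $\psi_0$ is obtained by exchanging the two arms.

Let $Z_i = (R_i(1), R_i(1)Y_i(1))$, which is observed when $D_i = 1$, and let $\nu(x) = E[Z_i | X_i = x]$. Fix a smooth, compactly supported function $\varphi$ on $\mathbb R^2$ with $\varphi(z) = z_2/z_1$ on $[\epsilon,1]\times[-1,1]$. Then $\psi = \int f\varphi(\nu)$.

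\paragraph{Blocks.} We first reduce to groups of at most ten units. Under simple randomization, each unit is a block. In a stratified design, each stratum of size two or four is a block. For a stratum of size $2k \ge 6$, write $k$ as a sum of numbers $k_l \in \{3,4,5\}$. Split the stratum uniformly at random into blocks, the $l$th having $k_l$ treated and $k_l$ control units. The analyst can do this after the experiment. By symmetry, the blocks and assignments have the same joint distribution as if the blocks had been drawn first and half of each had then been treated at random.

Let $\mathcal X$ be the $\sigma$-field generated by $X^{(n)}$, the strata and the blocks. Given $\mathcal X$, the assignments are independent across blocks and independent of the $Z_i$, and the $Z_i$ are independent with means $\nu(X_i)$. For a set $J$ of at most four units, define
\[ \pi_J = P\{D_i = 1 \text{ for all } i \in J \mid \mathcal X\}~, \qquad \omega_J = \frac{1}{\pi_J}\prod_{i \in J}D_i~, \]
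with $\omega_J = 0$ if $\pi_J = 0$. The probabilities $\pi_J$ are known and take finitely many values. Thus $\omega_J$ is bounded, and $E[\omega_J | \mathcal X] = I\{\pi_J > 0\}$.

\paragraph{Scales and pilot estimates.} All scales are rounded down to powers of $1/2$, which affects only constants. An \emph{$s$-cube} is a dyadic cube of side $s$. Let $K_s(x,y) = s^{-p}I\{x \text{ and } y \text{ share an } s\text{-cube}\}$ and $\Pi_sg(x) = \int K_s(x,y)g(y)\,dy$. Set
\[ H = n^{-1/(p+4)}~, \quad \text{so that} \quad (nH^p)^{-1} \asymp H^4~. \]
In the proofs of the upper bounds, $c$ denotes an $H$-cube.

The first $N = n/2$ units form the \emph{pilot sample} and the others the \emph{main sample}. A block may contain units from both. Let $\mathcal P_c$ be the set of pilot units in $c$, let $N_c = |\mathcal P_c|$, and define
\[ \hat f_c = \frac{N_c}{NH^p}~, \qquad \hat a_c = \frac{1}{N_c}\sum_{i \in \mathcal P_c}2D_iZ_i~, \qquad \bar a_c = E[\hat a_c | \mathcal X] = \frac{1}{N_c}\sum_{i \in \mathcal P_c}\nu(X_i)~. \]
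Let $\mathcal E$ be the event that $\epsilon/2 \le \hat f_c \le 2/\epsilon$ for every $c$. It depends only on the pilot covariates. By the binomial Chernoff bound, its complement has probability smaller than any power of $1/n$. Our estimators are set to zero outside $\mathcal E$, and we omit the factor $I\{\mathcal E\}$ from expectations of their errors. On $\mathcal E$, we have $N_c \asymp H^{-4}$. The Lipschitz conditions and the binomial variance formula give
\begin{equation}\label{eq:pilot}
\sup_{x \in c}|\nu(x) - \bar a_c| \le CH~, \qquad E\Big[\sup_{x \in c}|f(x) - \hat f_c|^2\Big] \le CH^2~.
\end{equation}

\paragraph{Local averages.} For $q \le 5$ and scales $1/n \le s_2 \le \dots \le s_q \le H$, define
\[ k(x_1,\dots,x_q) = \prod_{l=2}^qK_{s_l}(x_1,x_l)~, \qquad V = \frac1n\sum_{v=1}^q\prod_{l=2}^v\frac{1}{ns_l^p}~, \]
where empty products equal one. Let $\bi = (i_1,\dots,i_q)$ range over ordered tuples of distinct units in the main sample. Put
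\[ k_{\bi} = \frac{k(X_{i_1},\dots,X_{i_q})}{N(N-1)\cdots(N-q+1)}~, \]
and let $c(\bi)$ be the $H$-cube containing $X_{i_1}$. If $k_{\bi} > 0$, all units of $\bi$ lie in $c(\bi)$.

\begin{lemma}\label{lem:kernel}
\hfill
\begin{enumerate}[(a)]
\item $E[\sum_{\bi}k_{\bi}] \le C$ and $E[\sum_{\bi \cap \bi' \ne \emptyset}k_{\bi}k_{\bi'}] \le CV$. Consequently, for any function $F$ with $|F| \le C$, the variance of $\sum_{\bi}k_{\bi}F(X_{i_1},\dots,X_{i_q})$ is $O(V)$.
\item Suppose the strata depend on the covariates only through $p' \le p$ fixed coordinates. Then, for $l < l'$,
\[ E\Big[\sum_{\bi}k_{\bi}I\{i_l \text{ and } i_{l'} \text{ share a block}\}\Big] \le \frac{C}{ns_{l'}^{p'}}~. \]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $k$ is a probability density on $[0,1]^{pq}$ and $f$ is bounded, which gives the first bound. Let $A$ be a set of $v$ positions with smallest element $l_0$. Since dyadic cubes are nested, the marginal density of these positions is
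\[ k_A = \prod_{l \in A\setminus\{l_0\}}K_{s_l}(x_{l_0},x_l) \le \prod_{l=2}^vs_l^{-p}~. \]
Suppose $\bi$ and $\bi'$ have exactly $v$ units in common, in positions $A$ and $A'$. Integrating out the other units gives
\[ E[k_{\bi}k_{\bi'}] \le Cn^{-2q}\int k_Ak_{A'} \le Cn^{-2q}\prod_{l=2}^vs_l^{-p}~. \]
There are $O(n^{2q-v})$ such pairs of tuples, which gives the second bound. The variance bound follows because disjoint tuples are independent.

(b) Condition on the $p'$ coordinates of all units and on the blocks. The remaining coordinates are independent across units, with densities at most $\epsilon^{-2}$. Integrating them out replaces $k$ by at most a constant times its analogue in dimension $p'$. Bound the factor with index $l'$ by $s_{l'}^{-p'}$. Given the other units, there are at most nine choices of $i_{l'}$. The remaining factors form a kernel of order $q-1$, whose sum over the other units has expectation $O(n^{q-1})$.
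\end{proof}

The pilot estimate $\hat a_c$ is not independent of the main sample, because the strata depend on all covariates. The next lemma replaces it by $\bar a_c$, which is.

\begin{lemma}\label{lem:decouple}
For each $\bi$, let $\tau_{\bi}(a)$ be a function of $a \in [-2,2]^2$ that is determined by $\mathcal X$ and $(D_i,Z_i)_{i \in \bi}$. Suppose that, on $\mathcal E$, these functions and their first two derivatives are uniformly bounded. Let $\bar\tau_{\bi}(a) = E[\tau_{\bi}(a) | \mathcal X]$. Then
\[ E\Big|\sum_{\bi}k_{\bi}\tau_{\bi}(\hat a_{c(\bi)}) - \sum_{\bi}k_{\bi}\bar\tau_{\bi}(\bar a_{c(\bi)})\Big| \lesssim \sqrt V + H^4~. \]
\end{lemma}

\begin{proof}
Call the first sum $\mathbb T$ and condition on $\mathcal X$. We begin with the mean. Fix $\bi$ and let $c = c(\bi)$. Form $\tilde a$ from $\hat a_c$ by replacing $2D_iZ_i$ with $\nu(X_i)$ for every pilot unit whose block meets $\bi$. Then $|\tilde a - \hat a_c| \le C/N_c$. Moreover, $\tilde a$ is conditionally independent of $\tau_{\bi}$, has conditional mean $\bar a_c$, and satisfies $E[|\tilde a - \bar a_c|^2 | \mathcal X] \le C/N_c$. A second-order Taylor expansion gives
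\[ E[\tau_{\bi}(\hat a_c) | \mathcal X] = E[\bar\tau_{\bi}(\tilde a) | \mathcal X] + O(H^4) = \bar\tau_{\bi}(\bar a_c) + O(H^4)~. \]
By Lemma \ref{lem:kernel}(a), $E[\mathbb T | \mathcal X]$ differs from the second sum by $O(H^4)$ in expected absolute value.

For the variance, we use the Efron--Stein inequality \citep[Theorem 3.1]{blm}. It states that the variance of a function of independent inputs is at most half the sum, over inputs, of the expected squared change caused by redrawing that input. Here the inputs are the data of the blocks. Let $w_i = \sum_{\bi \ni i}k_{\bi}$, and let $\mathcal M_c$ be the set of main units in $c$. When a block is redrawn, each of its main units $i$ changes $\mathbb T$ by at most $Cw_i$. Each of its pilot units in $c$ changes $\hat a_c$ by at most $C/N_c$, and hence changes $\mathbb T$ by at most $CN_c^{-1}\sum_{i \in \mathcal M_c}w_i$. Since blocks have at most ten units,
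\[ \var[\mathbb T | \mathcal X] \le C\sum_iw_i^2 + C\sum_c\frac{1}{N_c}\Big(\sum_{i \in \mathcal M_c}w_i\Big)^2 \le C\Big(1 + \max_c\frac{|\mathcal M_c|}{N_c}\Big)\sum_iw_i^2~. \]
By the Chernoff bound, the maximum is bounded outside an event whose probability is smaller than any power of $1/n$. That event is negligible because $|\mathbb T| \le n^C$. Finally, $\sum_iw_i^2 \le q\sum_{\bi \cap \bi' \ne \emptyset}k_{\bi}k_{\bi'}$, which has expectation $O(V)$ by Lemma \ref{lem:kernel}(a).
\end{proof}

\subsection{Proof of Theorem \ref{thm:strata}}\label{app:strata}

By \eqref{eq:best}, parts (a)--(c) require only upper bounds.

\paragraph{The estimator.} For $g = (g_0,g_1,g_2)$, write $u = (g_1,g_2)$. For $a \in \mathbb R^2$ and $b > 0$, define the cubic polynomial
\[ G_{a,b}(g) = \varphi(a)g_0 + \varphi'(a)[u] + \frac12\Big(\frac2b - \frac{g_0}{b^2}\Big)\varphi''(a)[u,u] + \frac{1}{6b^2}\varphi'''(a)[u,u,u]~. \]
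Suppose $g_0, b \in [\epsilon/2,2/\epsilon]$ and $|z-a| \le CH$. Taylor's theorem and the identity $1/g_0 = 2/b - g_0/b^2 + (g_0-b)^2/(g_0b^2)$ give
\begin{equation}\label{eq:taylor}
|g_0\varphi(z) - G_{a,b}(g_0, g_0(z-a))| \lesssim H^4 + H^3|g_0-b| + H^2(g_0-b)^2~.
\end{equation}
Write $G_{a,b}(g) = \sum_{\bj}\gamma_{\bj}(a,b)g_{j_1}\cdots g_{j_q}$, where $\bj \in \{0,1,2\}^q$, $1 \le q \le 3$, and the coefficients are smooth.

For a tuple $\bi$, let $J = \{i_l : j_l \ne 0\}$ be the set of units that must be treated for the monomial $\bj$. Define
\[ \mathbb U_c(\bj; s_2,\dots,s_q) = \sum_{\bi: c(\bi) = c}k_{\bi}\,\omega_J\prod_{l: j_l \ne 0}(Z_{i_l,j_l} - \hat a_{c,j_l})~. \]
Choose scales $h \le t \le L \le H$. Let $\mathbb M_c(\bj) = \mathbb U_c(\bj)$ if $q = 1$, and $\mathbb M_c(\bj) = \mathbb U_c(\bj;h)$ if $q = 2$. If $q = 3$, let
\[ \mathbb M_c(\bj) = \mathbb U_c(\bj;t,t) + \sum_{\bj'}\{\mathbb U_c(\bj';h,L) - \mathbb U_c(\bj';t,L)\}~, \]
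where $\bj'$ runs over the three cyclic shifts of $\bj$. The estimator is
\[ \hat\psi(h,t,L) = \sum_c\sum_{\bj}\gamma_{\bj}(\hat a_c,\hat f_c)\,\mathbb M_c(\bj)~. \]

\paragraph{Step 1: removing the design.} The estimator is a signed sum of a bounded number of statistics $\sum_c\gamma_{\bj}(\hat a_c,\hat f_c)\mathbb U_c(\bj;\cdot)$, each covered by Lemma \ref{lem:decouple}. For each of them, $V$ is at most a constant times
\[ \bar V = \frac1n + \frac{1}{n^2h^p} + \frac{1}{n^3t^{2p}} + \frac{1}{n^3h^pL^p}~. \]
With expected error $O(\sqrt{\bar V} + H^4)$, the lemma replaces the coefficient of $k_{\bi}$ by
\[ I\{\pi_J > 0\}\,\gamma_{\bj}(\bar a_c,\hat f_c)\prod_{l: j_l \ne 0}(\nu_{j_l}(X_{i_l}) - \bar a_{c,j_l})~, \qquad c = c(\bi)~. \]
By \eqref{eq:pilot}, deleting the indicator causes expected error $O(\Omega)$, where $\Omega$ is the maximum over these statistics of
\[ H^{|J|}E\Big[\sum_{\bi}k_{\bi}I\{\pi_J = 0\}\Big]~. \]

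\paragraph{Step 2: averaging over the main sample.} What remains depends only on the covariates. Condition on the pilot covariates. By Lemma \ref{lem:kernel}(a), we may replace each statistic by its conditional mean, with expected error $O(\sqrt{\bar V})$. On the cube $c$, let $g = (f, f(\nu - \bar a_c))$, which is bounded and Lipschitz. The effect of Steps 1 and 2 is to replace the coefficients by $\gamma_{\bj}(\bar a_c,\hat f_c)$, and to replace $\mathbb U_c$ for $q = 1,2,3$ by
\[ \int_cg_{j_1}~, \qquad \int_c\Pi_{s_2}g_{j_1}\,\Pi_{s_2}g_{j_2}~, \qquad \int_c\Pi_{s_2}g_{j_1}\,\Pi_{s_2}g_{j_2}\,\Pi_{s_3}g_{j_3}~. \]

\paragraph{Step 3: approximation error.} If $F$ is bounded and constant on $s$-cubes, then
\begin{equation}\label{eq:proj}
\int_c(g_jg_{j'} - \Pi_sg_j\,\Pi_sg_{j'})F = \int_c(g_j - \Pi_sg_j)(g_{j'} - \Pi_sg_{j'})F = O(s^2H^p)~.
\end{equation}
With $F = 1$, this shows that each quadratic monomial is integrated over $c$ with error $O(h^2H^p)$.

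For a cubic monomial, let $e_j = g_j - \Pi_tg_j$. Then $|e_j| \le Ct$, $\Pi_te_j = 0$ and $|\Pi_tg_j - \Pi_Lg_j| \le CL$. Hence
\begin{align*}
\int_cg_{j_1}g_{j_2}g_{j_3} - \int_c\Pi_tg_{j_1}\Pi_tg_{j_2}\Pi_tg_{j_3} &= \sum_{\bj'}\int_ce_{j_1'}e_{j_2'}\Pi_tg_{j_3'} + \int_ce_{j_1}e_{j_2}e_{j_3} \\
&= \sum_{\bj'}\int_ce_{j_1'}e_{j_2'}\Pi_Lg_{j_3'} + O(Lt^2H^p)~.
\end{align*}
Applying \eqref{eq:proj} with $F = \Pi_Lg_{j_3'}$, first for $s = t$ and then for $s = h$, gives
\[ \int_ce_{j_1'}e_{j_2'}\Pi_Lg_{j_3'} = \int_c(\Pi_hg_{j_1'}\Pi_hg_{j_2'} - \Pi_tg_{j_1'}\Pi_tg_{j_2'})\Pi_Lg_{j_3'} + O(h^2H^p)~. \]
These are the terms that appear in $\mathbb M_c(\bj)$. Summing over cubes, the quantity obtained in Step 2 equals $\sum_c\int_cG_{\bar a_c,\hat f_c}(g) + O(h^2 + Lt^2)$. By \eqref{eq:pilot} and \eqref{eq:taylor}, this sum differs from $\psi$ by $O(H^4)$ in expected absolute value. We conclude that, uniformly over $\mathbf Q$,
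\begin{equation}\label{eq:master}
E|\hat\psi(h,t,L) - \psi| \lesssim H^4 + h^2 + Lt^2 + \sqrt{\bar V} + \Omega~.
\end{equation}

\paragraph{Part (a).} Take $h = H^2$, $L = n^{-1/p}$ and $t = \sqrt{hL}$. Since $p \ge 5$, we have $h \le t \le L \le H$ and $1/n \lesssim H^8$. Also $Lt^2 \asymp hL^2 \lesssim H^4$, and
\[ n^2h^p \asymp n^3t^{2p} \asymp n^3h^pL^p \asymp H^{-8}~. \]
Any three units can be treated together, so $\Omega = 0$. The right-hand side of \eqref{eq:master} is therefore $O(H^4) = O(n^{-4/(p+4)})$.

\paragraph{Part (b).} Take $h = H^2$ and $t = L = n^{-(p+7)/((p+3)(p+4))}$. Then $n^{-1/p} \lesssim L \le H$, so $\bar V \lesssim H^8$. Now $\pi_J = 0$ only if $J$ consists of three units from one block. All cubic statistics have $s_3 = L$, so Lemma \ref{lem:kernel}(b) with $p' = p$ gives $\Omega \lesssim H^3/(nL^p) \asymp L^3$. The risk is thus $O(H^4 + L^3)$, as claimed. The first term dominates when $3(p+7) \ge 4(p+3)$, that is, when $p \le 9$.

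\paragraph{Part (c).} Use the scales of part (a). If $\pi_J = 0$, then $J$ contains two units from one block. All scales are at least $h$, so Lemma \ref{lem:kernel}(b) gives
\[ \Omega \lesssim \frac{H^2}{nh^{p'}} \asymp H^{p+6-2p'} \le H^4~. \]

\paragraph{Part (d).} Use the grid of Section \ref{sec:pairs} with $h \asymp n^{-5/(4p+6)}$, so that $nh^p \to 0$. If a cube contains exactly four units, make them a stratum. If it contains exactly three, complete their stratum with a unit from a cube that contains at most two. Group the remaining units in fours arbitrarily. With uniform covariates, the expected number of units in cubes containing three or more is $O(n(nh^p)^2) = o(n)$. The construction is therefore possible with probability tending to one. When it is not, group all units arbitrarily.

When it is possible, a cube with three treated units contains at least five units. Since $\binom k3 \le 10\binom k5$ for $k \ge 5$, we obtain $S_3(h) = O_P(n^5h^{4p}) = O_P(h^{-6})$. Theorem \ref{thm:lower} with $j = 3$ gives $\mathcal R_n \gtrsim n^{-15/(4p+6)}$. Finally, $15/(4p+6) < 4/(p+4)$ exactly when $p > 36$. \qed

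\medskip
To verify Remark \ref{rem:low}, note that the derivation of \eqref{eq:master} holds for every $p$. Take $h = t = L = n^{-(p+6)/((p+2)(p+4))}$. Then $\bar V \lesssim 1/n$, and Lemma \ref{lem:kernel}(b) gives $\Omega \lesssim H^2/(nL^p) \asymp L^2$ for every stratified design. For $p \le 3$, both $L^2$ and $H^4$ are $O(n^{-1/2})$.

\subsection{Proof of the Upper Bound in Theorem \ref{thm:pairs}(a)}

We keep the notation of Appendices \ref{app:aux} and \ref{app:strata}. The blocks are now the pairs. Set
\[ \rho = n^{-3/(p+2)}~, \qquad h = \sqrt\rho~, \qquad L = n^{-(p+5)/((p+2)(p+4))}~. \]
For $p \ge 5$, comparing exponents shows that $h = o(L)$, $L \le H$ and $nh^p \lesssim 1 \lesssim nL^p$, and that
\begin{equation}\label{eq:rates}
HL^2 \asymp \frac{H^2}{nL^p} \asymp (n^3h^{2p})^{-1/2} \asymp \rho~, \qquad H^4 + n^{-1/2} + nLh^{p+1} \lesssim \rho~.
\end{equation}

Let $\nu^L = \Pi_L(f\nu)/\Pi_Lf$ and $e = \nu - \nu^L$. Then $|e| \le CL$, and $fe$ integrates to zero on each $L$-cube. Expanding $\varphi(\nu)$ around $\nu^L$ and using \eqref{eq:pilot},
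\begin{equation}\label{eq:split}
\psi = \int f\varphi(\nu^L) + \Delta + O(HL^2)~, \qquad \Delta = \frac12\sum_c\int_cf\,\varphi''(\bar a_c)[e,e]~.
\end{equation}
We estimate the first two terms separately.

\paragraph{The coarse term.} We use $\hat\psi(L,L,L)$. For these scales $\bar V \lesssim 1/n$, and Lemma \ref{lem:kernel}(b) gives $\Omega \lesssim H^2/(nL^p)$. Steps 1 and 2 of Appendix \ref{app:strata} therefore replace this estimator by $\sum_c\int_cG_{\bar a_c,\hat f_c}(\Pi_Lg)$, with expected error $O(\rho)$. Applying \eqref{eq:taylor} with $g_0 = \Pi_Lf$ and $z = \nu^L$, and then \eqref{eq:pilot}, gives
\begin{equation}\label{eq:coarse}
E\Big|\hat\psi(L,L,L) - \int f\varphi(\nu^L)\Big| \lesssim \rho~.
\end{equation}

\paragraph{An estimator of $\Delta$.} We use two close units together with a third that is even closer to one of them. The third unit makes it unlikely that greedy matching pairs the first two.

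Fix a power of two $M > 1 + \kappa^2\sqrt p$. Let $\sigma$ exchange the two halves of each $2Mh$-cube by translating the first coordinate by $\pm Mh$. This map preserves volume and permutes the $h$-cubes. Define
\[ k^*(x_1,\dots,x_5) = K_h(\sigma x_1,x_2)K_h(x_1,x_3)K_L(x_1,x_4)K_L(x_1,x_5)~, \]
and normalize it to $k^*_{\bi}$ as before. We have $k^* \le Ck$ for the kernel $k$ with scales $(2Mh,2Mh,L,L)$. Lemmas \ref{lem:kernel} and \ref{lem:decouple} therefore apply, with the bounded ratio $k^*/k$ absorbed into $F$ or $\tau_{\bi}$, and with $V \lesssim (n^3h^{2p})^{-1} \asymp \rho^2$. When $k^* > 0$, we have $|x_1 - x_3| \le \sqrt p\,h$ and $|x_1 - x_2| \ge (M-1)h$. Hence
\begin{equation}\label{eq:closer}
\|x_1 - x_3\| < \|x_1 - x_2\|~.
\end{equation}

For a tuple $\bi$, let $i^* = i_3$ if $i_1$ and $i_2$ are partners, and $i^* = i_1$ otherwise. Thus $i^*$ and $i_2$ are never partners. With $J = \{i^*,i_2,i_4,i_5\}$ and $c = c(\bi)$, define
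\[ \hat\Delta = \sum_{\bi}k^*_{\bi}\,\omega_J\,\frac{\varphi''(\hat a_c)[Z_{i^*} - Z_{i_4},\,Z_{i_2} - Z_{i_5}]}{2\hat f_c^4}~. \]

\paragraph{Removing the design.} By Lemma \ref{lem:decouple}, with expected error $O(\rho)$ we may replace $\hat\Delta$ by
\[ \Delta_1 = \sum_{\bi}k^*_{\bi}\,I\{\pi_J > 0\}\,\frac{\varphi''(\bar a_c)[\nu(X_{i^*}) - \nu(X_{i_4}),\,\nu(X_{i_2}) - \nu(X_{i_5})]}{2\hat f_c^4}~. \]
Let $\Delta_2$ be the same sum with the indicator deleted and with $i_1$ in place of $i^*$. The two sums differ only on two kinds of tuples.

In the first kind, $i_4$ or $i_5$ is the partner of another unit of $\bi$. The summands are $O(k_{\bi}L^2)$. By Lemma \ref{lem:kernel}(b), these tuples contribute at most $CL^2/(nL^p) \lesssim \rho$ to $E|\Delta_1 - \Delta_2|$.

For all other tuples $\pi_J > 0$, so the summands differ only if $i_1$ and $i_2$ are partners, and then by $O(k_{\bi}hL)$. By \eqref{eq:closer}, greedy matching must have paired $i_3$ earlier, while $i_1$ was still available. The partner of $i_3$ is therefore a unit outside $\bi$ within distance $Ch$ of $X_{i_3}$. Given the covariates of the units in $\bi$, such a unit exists with probability at most $Cnh^p$. These tuples thus contribute at most $CnLh^{p+1} \lesssim \rho$, by \eqref{eq:rates}. Hence $E|\Delta_1 - \Delta_2| \lesssim \rho$.

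\paragraph{Averaging over the main sample.} By Lemma \ref{lem:kernel}(a), with expected error $O(\rho)$ we may replace $\Delta_2$ by its mean given the pilot covariates. Integrating over $x_3$, $x_4$ and $x_5$ shows that this mean is
\[ \frac12\sum_c\int_c\int_cK_h(\sigma x_1,x_2)\,\frac{f(x_1)f(x_2)\,\Pi_hf(x_1)\,(\Pi_Lf(x_1))^2}{\hat f_c^4}\,\varphi''(\bar a_c)[e(x_1),e(x_2)]\,dx_1dx_2~. \]
The fraction equals $\hat f_c + O(\sup_c|f - \hat f_c|)$, where the supremum is over points of $c$. By \eqref{eq:pilot}, replacing it by $\hat f_c$ causes expected error $O(HL^2)$.

For a symmetric bilinear form $A$,
\[ 2A[e(x_1),e(x_2)] = A[e(x_1),e(x_1)] + A[e(x_2),e(x_2)] - A[e(x_1)-e(x_2),\,e(x_1)-e(x_2)]~. \]
The kernel $K_h(\sigma x_1,x_2)$ integrates to one in each argument. On its support, $x_1$ and $x_2$ share an $L$-cube and $|e(x_1) - e(x_2)| \le Ch$. The mean therefore becomes
\[ \frac12\sum_c\hat f_c\int_c\varphi''(\bar a_c)[e,e] + O(h^2)~. \]
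Replacing $\hat f_c$ by $f$ causes a further expected error $O(HL^2)$, so $E|\hat\Delta - \Delta| \lesssim \rho$. Together with \eqref{eq:split} and \eqref{eq:coarse}, this gives
\[ \sup_{Q \in \mathbf Q}E|\hat\psi(L,L,L) + \hat\Delta - \psi| \lesssim n^{-3/(p+2)}~. \]
Subtracting the corresponding estimator of $\psi_0$ completes the proof. \qed

\end{document}
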